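# Planning with Multiple Control Frequencies: Two Are Tractable, Three Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

When the actuators of a system are updated at different rates, an optimal policy is periodic, and its period is the least common multiple $L$ of the action persistences. Action-persistent policy iteration and its actor-critic variant keep one value function for each of the $L$ phases, although $L$ can be exponential in the length of the problem description. We determine when this cost can be avoided, and find a threshold between two and three frequencies. For MDPs with any fixed number of states and actions and two frequencies, we compute an $\varepsilon$-optimal policy in time polynomial in $1/\varepsilon$ and the input length. The time is thus polylogarithmic in both $L$ and the effective horizon, with no assumption on mixing or on the ratio of the frequencies. With three frequencies, it is NP-hard to distinguish a normalized optimal value of at least $1-\varepsilon$ from one of at most $\varepsilon$, even with 42 states and three binary action variables. Finally, when the state space is unrestricted, linear dependence on $L$ is essentially necessary under the Strong Exponential Time Hypothesis.

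## 1 Introduction

Robots, traffic networks and portfolios are controlled through decision variables that are revised at different rates. Lee, Lee and Kim [10] modeled such systems as factored-action Markov decision processes (FA-MDPs) in which the $k$-th action variable may change only once every $c_k$ steps. They proved that some optimal policy has period $L=\mathrm{LCM}(c_1,\dots,c_m)$. Their algorithm, Action-Persistent Policy Iteration (AP-PI), performs sweeps whose cost is linear in $L$, and their actor-critic networks have $L$ heads.

However, $L$ reflects the arithmetic of the frequencies and is unrelated to the size of the controlled system. Two actuators at 1000 Hz give $L=1$, whereas actuators at 997 Hz and 1000 Hz give $L=997{,}000$. Truncating the horizon does not remove this effect, because the horizon is measured in base steps and grows when the base step shrinks. It is therefore natural to ask whether a small system remains easy to control at arbitrary frequencies, or whether the frequencies can themselves make planning hard.

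In this paper, we show that the answer depends on the number of frequencies. We first give a fully polynomial-time approximation scheme for **two** frequencies and MDPs of any fixed size. Its main ingredient is a robustness property: a small relative change in *all* holding times, preserving their residues modulo a constant, barely changes the value of any policy, even over exponentially many decisions. After rounding the holding times, we compress the update schedule by Euclid's algorithm and optimize on the compressed form.

We then show that with **three** frequencies no nontrivial additive approximation is possible unless P = NP. The MDP in this reduction has a fixed transition graph with five numerical parameters. The constraints of the NP-hard instance are encoded entirely in the three persistences. Finally, we show that the bound on the size of the MDP in the first result cannot be dropped.

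## 2 Preliminaries

An FA-MDP $\mathcal M=\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ has finitely many states, finitely many vector actions $a=(a^1,\dots,a^m)$, rewards $R(s,a)\in[0,1]$, a discount factor $\gamma<1$ and an initial state $s_0$. Given a persistence vector $c=(c_1,\dots,c_m)$ of positive integers, variable $k$ *ticks* at the multiples of $c_k$. A policy is *$c$-persistent* if it changes each variable only at that variable's ticks. The *number of frequencies* is the number of distinct entries of $c$. We use normalized values

$$V^\pi=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\Big]\in[0,1],\qquad V^*=\max_{\pi\ c\text{-persistent}}V^\pi .$$

The maximum is attained by a policy for which $a_t$ is a deterministic function of $(t,s_t,a_{t-1})$ [10, Corollary 2]. We call such policies *Markov*. All data, including $c$ and $\gamma$, are rational and written in binary, and $n$ denotes the input length. We write $\log$ for $\log_2$.

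It is convenient to express values as matrix products. Let $\mathcal X=(\mathcal S\times\mathcal A)\cup\{\top,\bot\}$ and $d=|\mathcal X|$, with $\top$ and $\bot$ absorbing. The *holding matrix* $U$ moves $(s,a)$ to $(s',a)$ with probability $\gamma P(s'|s,a)$, to $\top$ with probability $(1-\gamma)R(s,a)$, and otherwise to $\bot$. For a set $K$ of variables, let $\mathcal B_K$ consist of the 0/1 matrices of those maps $(s,a)\mapsto(s,a')$ that change only variables in $K$.

A *chain* is a finite sequence of stochastic matrices $P_1,\dots,P_N$, together with an initial state $x_0$ and a vector $v\in[0,1]^{\mathcal X}$. Its *value* is $(P_1\cdots P_Nv)(x_0)$. Chains that we compare always share $x_0$ and $v$.

**Definition 1.** (Schedule) *The schedule of horizon $H$ is the following word. For $t=0,\dots,H-1$, write the letter $\mathcal B_K$ if the set $K$ of variables ticking at $t$ is nonempty, and then write $U$. The holding times are the lengths of the maximal runs of $U$. A labeling replaces each occurrence of a letter $\mathcal B_K$ by a member of $\mathcal B_K$.*

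Labelings are exactly the Markov policies for the first $H$ steps. Take $x_0=(s_0,a)$ with $a$ arbitrary, and $v=\mathbf 1_\top$. The value of the labeled schedule is then within $\gamma^H$ of $V^\pi$.

A *straight-line program* (SLP) of size $G$ is a list of words $Z_1,\dots,Z_G$, each defined as the concatenation of two letters or earlier words. It generates $Z_G$. Throughout, $C_d$ denotes a constant depending only on $d$. Proofs are given in the Appendix.

## 3 Planning with Two Frequencies

**Theorem 1.** *Suppose that there are at most two frequencies. Given $\varepsilon\in(0,1)$, a deterministic algorithm running in time $C_d\,(n/\varepsilon)^{O(d^3)}$ computes $V^*$ to within $\varepsilon$ and outputs a description of a $c$-persistent Markov policy $\pi$ with $V^\pi\ge V^*-\varepsilon$. The action of $\pi$ at any given $(t,s_t,a_{t-1})$ can be computed from this description within the same time bound.*

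There are two obstacles. First, for coprime $c_1<c_2$, every integer from $1$ to $c_1$ occurs as a holding time, so the schedule has exponentially many different blocks. Second, the usual additive error analysis requires exponentially fine precision at each step, which leaves exponentially many behaviors of a block to be tracked. We overcome both by working with relative errors.

### 3.1 Stability under relative perturbations

**Lemma 1.** *Let $(P_t)$ and $(P'_t)$ be chains on $d$ states of the same length, at most $N$, where $N\ge2$. If $|P_t-P'_t|\le\delta\min(P_t,P'_t)+\eta$ entrywise for every $t$, then their values differ by at most $\delta(16\log N)^{d-1}+Nd\eta$.*

This is a version, for general stochastic matrices, of the coin-problem bounds of Brody and Verbin [3] and Steinberger [18]. The next lemma concerns perturbations of time. Put $D=d!$.

**Lemma 2.** *Let $A_0,\dots,A_h,U$ be stochastic $d\times d$ matrices. Let $y_i,y_i'$ be positive integers with $y_i\le y'_i\le(1+\theta)y_i$ and $y_i\equiv y_i'\pmod D$, and let $N\ge h+1+\sum_iy_i'$. Then the values of*

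$$A_0U^{y_1}A_1\cdots U^{y_h}A_h\qquad\text{and}\qquad A_0U^{y'_1}A_1\cdots U^{y'_h}A_h$$

*differ by at most $C_d\,\theta\log^dN$.*

**Remark.** The bound is uniform in the transition probabilities, and the number of perturbed holding times enters only through $\log N$. A congruence condition is needed because $U$ may be a permutation matrix.

### 3.2 Planning on a compressed schedule

For a holding time $y=Dl+r$ with $0\le r<D$, let $\hat y=D\hat l+r$, where $\hat l$ is $l$ rounded down to $b$ significant bits. Then $\hat y\le y\le(1+2^{1-b})\hat y$ and $\hat y\equiv y\pmod D$. The *rounded schedule* is obtained by replacing every holding time $y$ by $\hat y$.

**Lemma 3.** *Suppose that there are at most two frequencies and that $H/(DL)$ is a power of two. An SLP for the rounded schedule of horizon $H$ can be computed in time $C_d(2^b\log H)^{O(1)}$.*

**Lemma 4.** *Consider an SLP of size $G$ for a word of length at most $N$ in the letters $U$ and $\mathcal B_K$. In time $C_d(Gn\log N/\varepsilon)^{O(d^3)}$ one can compute a number $\hat V$ and a description of a labeling such that $\hat V$ is within $\varepsilon$ of both the value of this labeling and the largest value of any labeling. Any specified label can be retrieved within the same time bound.*

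The algorithm of Theorem 1 applies Lemma 4 to the SLP of Lemma 3, and executes the resulting decisions at the true tick times. Lemma 2 bounds the loss from doing so.

**Remark.** Lemma 4 also covers any number of persistences that form a divisibility chain $c_1\mid c_2\mid\cdots$. In that case the schedule is built from nested powers, so it already has a short SLP.

## 4 Hardness of Planning with Three Frequencies

**Theorem 2.** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $V^*\ge1-\varepsilon$ from $V^*\le\varepsilon$ for FA-MDPs with 42 states and three binary action variables.*

**Corollary 1.** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to compute the first action of a deterministic $c$-persistent policy with $V^\pi\ge V^*-(1/2-\varepsilon)$, even with 43 states and three binary action variables.*

**Remark.** The reduction takes $\gamma$ exponentially close to $1$. Long horizons are unavoidable here, since truncated backward induction runs in time polynomial in $n$, $1/(1-\gamma)$ and $\log(1/\varepsilon)$. Theorem 1 allows the same long horizons, so the two theorems differ only in the number of frequencies.

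### 4.1 A fixed MDP that measures its own clocks

The MDP has absorbing states Win and Fail. The reward is $1$ in Win and $0$ elsewhere. Every other state consists of the previous action and one of five modes: Idle, Ready, Gap, Armed and Clear. This gives $2+5\cdot8=42$ states. The initial mode is Idle.

A variable *switches* when it differs from its previous value. At every step, five independent coins are tossed, with success probabilities $\varphi,\mu,\nu,\kappa,\lambda$. The first applicable row below determines the next mode. If no row applies, the mode is unchanged.

| | Mode | Condition | Next mode |
|---|---|---|---|
| 1 | Idle | variables 2 and 3 both switch | Fail if the $\varphi$-coin succeeds, else Ready |
| 2 | Ready, Gap, Armed, Clear | the $\mu$-coin succeeds | Idle |
| 3 | Gap, Armed, Clear | the $\nu$-coin succeeds | Fail |
| 4 | Ready | variable 1 switches | Win if the $\kappa$-coin succeeds, else Gap |
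| 5 | Gap | the $\lambda$-coin succeeds | Armed |
| 6 | Armed | the $\lambda$-coin succeeds | Fail |
| 7 | Gap | variable 3 switches | Clear |
| 8 | Armed, Clear | variables 1 and 2 both switch | Ready |

Row 1 starts a *session*, and row 4 starts a *test*. We call the common multiples of $c_1$ and $c_2$ *markers*. Every test offers the same chance $\kappa$ of winning. Its risk is governed by the product of two durations: the time to the next tick of variable 3, and the time to the next marker. The agent can conceal a tick by not switching, but this only lengthens these durations.

### 4.2 Encoding residue classes in three persistences

The next lemma lets us prescribe, through an arbitrary list of residue classes, which markers are preceded by a test of low risk.

**Lemma 5.** *Let $A,W$ be positive integers with $A$ odd, and let $(x_i\bmod N_i)_i$ be a nonempty list of residue classes with $\gcd(x_i,N_i)=1$. Define*

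$$\Psi(w)=\min\{h/N_i:\ i\text{ an index},\ 1\le h\le N_i,\ w\equiv hx_i\!\!\pmod{N_i}\}.$$

*In time polynomial in the binary length of these data, one can compute $c_1,c_2,c_3$ and a rational $r\in(0,1]$ with the following properties.*

*(a) $\mathrm{LCM}(c_1,c_2)=Ac_2$ and $c_1\ge2c_3$. As $t_0$ ranges over the common multiples of $c_2$ and $c_3$ in $[0,L)$, the integer $t_0/c_2$ takes every residue modulo $A$.*

*(b) Let $t_0$ be any common multiple of $c_2$ and $c_3$, and let $1\le w\le W$ be an integer. For an integer $t\ge1$, let $g_t\in\{1,\dots,c_3\}$ be the distance from $t_0+wc_2-tc_1$ to the next larger multiple of $c_3$, and put*

$$\mathrm{cost}(t)=t\,(g_t/c_3+r).$$

*Then $\mathrm{cost}(t)\ge\Psi(w)/32$ for every $t$, and $\mathrm{cost}(t)\le4\Psi(w)$ for some $t$ with $tc_1<c_2$.*

In the reduction, the starting time of a session encodes an assignment to a system of constraints. The markers that admit a test of low risk correspond to satisfied constraints.

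### 4.3 Unrestricted state spaces

Theorem 1 needs its bound on $d$. The Strong Exponential Time Hypothesis (SETH) [7] asserts that for every $\alpha>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\alpha)N})$.

**Theorem 3.** *Consider two binary action variables with $c=(1,L)$ and an unrestricted number of states. Unless P = NP, $V^*$ cannot be computed to within $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$. Under SETH, it cannot be computed to within $\varepsilon$ in time $L^{1-\alpha}\,\mathrm{poly}(n,1/\varepsilon)$ for any $\alpha>0$.*

## 5 Related Works

**Action Persistence** Metelli et al. [11] studied a single persistence, for which the problem reduces to an ordinary MDP. Lee, Lee and Kim [10] introduced the model used here and reduced the dependence on $L$ from exponential to linear. We know of no earlier algorithm for two arbitrary persistences that is polylogarithmic in both $L$ and the horizon, and of no earlier hardness result for this model with an MDP of constant size.

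**Long Horizons in MDPs** The complexity of planning with a binary-encoded horizon was left open by Papadimitriou and Tsitsiklis [15]. Tseng [21] obtained logarithmic dependence on the horizon under a stability assumption, and Balaji et al. [2] proved that the exact problem is EXPTIME-complete. Chatterjee and Ibsen-Jensen [4] used cycles of prime length to force optimal policies with long periods. These lower bounds use growing state spaces. Theorem 3 is in the same spirit, and uses the Chinese-remainder encoding of Stockmeyer and Meyer [19].

**Perturbation and Compression** Entrywise perturbation bounds for stationary distributions appear in [13, 20]. Our chains are time-inhomogeneous, so the closest results are those on bounded-width branching programs [3, 18]. Lemma 6 adapts their method of reducing the width by random restrictions, including Steinberger's use of interleaved classes of steps. Lemma 7 is the classical Euclidean induction for rotations (see [16]). Lemma 4 uses the familiar idea of rounding the states of a dynamic program [6].

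**Hardness from Diophantine Approximation** Simultaneous Diophantine approximation [9] and response-time analysis of periodic tasks [5] are NP-hard when the number of periods grows. The closest precedent for Theorem 2 is the work of Nguyen and Pak [12]. They encode a list of arithmetic progressions in one continued fraction to prove hardness of Presburger sentences of fixed size. We borrow that general idea with a different encoding, based on Ostrowski-type digits [14]. It provides the large quantitative gap that a stochastic system needs in order to detect the encoded information. We reduce from the constraint problem given by the PCP and parallel repetition theorems [1, 17].

## 6 Discussion and Conclusion

We have shown that approximate planning in MDPs of bounded size is fully polynomial with two control frequencies and NP-hard with three. With two frequencies, a separate policy for each of the $L$ phases is unnecessary, since a description of polylogarithmic size suffices. With three, the update schedule alone can carry an NP-hard problem.

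These are worst-case results. The exponent in Theorem 1 is too large for practical use. Theorem 3 rules out polynomial dependence on $d$, but leaves open a running time of the form $C_d\,\mathrm{poly}(n,1/\varepsilon)$. It would also be interesting to know whether three randomly chosen persistences are easier than the carefully tuned ones in Theorem 2.

## Appendix A Proof of Theorem 1

### A.1 Stability

For a chain with trajectory $X_0,X_1,\dots$, let $\mu_t$ be the law of $X_t$, and let $v_t$ be the product of the matrices after step $t$ applied to $v$. Define

$$I_t=\sum_{x,y,y'}\mu_{t-1}(x)P_t(x,y)P_t(x,y')\,|v_t(y)-v_t(y')|\ \le1 .$$

The process $M_t=v_t(X_t)$ is a martingale, and Jensen's inequality gives $\mathbb E|M_t-M_{t-1}|\le I_t$.

**Lemma 6.** *Let $N\ge2$. Every chain with $d$ states and at most $N$ steps satisfies $\sum_tI_t\le(16\log N)^{d-1}$.*

*Proof.* We use the following observation twice. Replace the $P_t$ by independent random stochastic matrices $P'_t$ with $\mathbb EP_t'=P_t$. Suppose that, for some $t$ and $C$,

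$$P_t(x,y)P_t(x,y')\le C\,\mathbb E[P'_t(x,y)P'_t(x,y')]\quad\text{for all }x\text{ and all }y\ne y'.\tag{1}$$

Then $I_t\le C\,\mathbb EI'_t$. Indeed, $\mu'_{t-1}$, $P'_t$ and $v'_t$ are independent with means $\mu_{t-1}$, $P_t$ and $v_t$, so Jensen's inequality applies to the last factor of $I_t$.

Call a matrix *noisy* if some row has all entries at most $1/2$. Suppose that $P_t$ is neither noisy nor deterministic. Let $F$ be the 0/1 matrix marking the largest entry of each row, and let

$$\rho=2\max_x\big(1-\max_yP_t(x,y)\big)\in(0,1).$$

Then $P_t=(1-\rho)F+\rho Q$, where $Q$ is stochastic and noisy, and all its marked entries are at least $1/2$. Let $P_t'$ be $Q$ with probability $\rho$ and $F$ otherwise. Unmarked entries satisfy $P_t=\rho Q$, and marked entries satisfy $P_t\le2Q$. At most one of $y,y'$ is marked, so (1) holds with $C=2$. At the cost of a factor 2, we may therefore assume that every step is noisy or deterministic. Deterministic steps have $I_t=0$.

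Let $I(d)$ be the supremum of $\sum_tI_t$ over all chains with $d$ states and at most $N$ steps, so that $I(1)=0$. Let $d\ge2$ and $k=\lceil2\log N\rceil+1$. Number the noisy steps consecutively and divide them into $k$ classes modulo $k$. Keep one class, and replace every other noisy step by a random map obtained by sampling its rows independently. For the kept steps, (1) holds with $C=1$.

Each sampled map is injective with probability at most $1/2$: once all rows except a noisy one have received distinct targets, only one target remains. Between consecutive kept steps lie $k-1$ sampled maps. Hence, except with probability $N2^{1-k}\le1/N$, every composite map between consecutive kept steps has at most $d-1$ points in its image.

On this event, merge each kept step except the last with the deterministic steps that follow it. This preserves its term $I'_t$. The merged steps start from a single state and have at most $d-1$ states in each layer. After relabeling, they form a chain on $d-1$ states and contribute at most $I(d-1)$. The last kept step contributes at most $1$, and the exceptional event contributes at most $1$ in expectation. Summing over the classes gives

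$$I(d)\le2k\,(I(d-1)+2).$$

By induction $I(d)\le(4k)^{d-1}$, and $k\le4\log N$. □

*Proof of Lemma 1.* Let $P^z_t=(1-z)P_t+zP'_t$ for $z\in[0,1]$. The rows of $P'_t-P_t$ sum to zero, so the derivative of the value with respect to $z$ is

$$\sum_t\sum_{x,y}\mu^z_{t-1}(x)\,(P'_t-P_t)(x,y)\,\big(v^z_t(y)-v^z_{t-1}(x)\big).$$

Since $|P'_t-P_t|\le\delta P^z_t+\eta$, its absolute value is at most $\delta\sum_t\mathbb E|M^z_t-M^z_{t-1}|+Nd\eta$. Apply Lemma 6 and integrate over $z$. □

*Proof of Lemma 2.* Let $Q=U^D$ and $\beta=d^{-2D}$. We may assume that $h\ge1$ and $\theta\le\beta/(96\ln N)$, as otherwise the claim is trivial for large $C_d$. Absorb $U^{y_i\bmod D}$ into $A_i$. Segment $i$ then consists of $l_i=\lfloor y_i/D\rfloor$ steps of $Q$, and must be lengthened by $j_i\le\theta(l_i+1)$ steps. Whenever $j_i\ge1$, this gives

$$l_i\ge1/(2\theta)\ge2,\qquad j_i\le2\theta l_i.\tag{2}$$

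We insert the missing steps one at a time. An insertion increases $l_i$ and decreases $j_i$, so (2) remains true.

*One insertion.* Consider a segment of current length $l\ge2$, with trajectory $X_0,\dots,X_l$. Let $u$ be the value vector at its end, and let $I^{\rm seg}$ be the sum of its terms $I_t$. The process

$$Y_t=\big(Q^{l-t+1}u-Q^{l-t}u\big)(X_t),\qquad 0\le t\le l,$$

is a martingale bounded by $1$ in absolute value. The change in value caused by inserting one step is $\Delta=\mathbb EY_0$. Call $t\ge1$ a *loop* if $X_t=X_{t-1}$. At a loop we have $Y_t=M_{t-1}-M_t$, where $M_t=(Q^{l-t}u)(X_t)$.

Let $f$ send each state to a most likely successor under $U$. Since $D=d!$, we have $f^D\circ f^D=f^D$. From any $x$, two steps of $Q$ follow $x\to f^D(x)\to f^D(x)$ with probability at least $\beta$. The number of loops therefore dominates a binomial variable with parameters $\lfloor l/2\rfloor$ and $\beta$. By Chernoff's bound, there are at least $k=\lceil\beta l/6\rceil$ loops except with probability $e^{-\beta l/24}$.

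For $p=1,\dots,k$, stop $Y$ at the $p$-th loop, or at time $l$ if there is no such loop. By optional stopping, $|\Delta|$ is at most the expected absolute value at each of these times. Summing over $p$ gives $k|\Delta|\le I^{\rm seg}+ke^{-\beta l/24}$. Thus

$$|\Delta|\le\frac{6I^{\rm seg}}{\beta l}+e^{-\beta l/24}.\tag{3}$$

*The order of insertions.* Let $J=\sum_ij_i\ge1$ be the number of insertions still to be made, and put $I=(16\log N)^{d-1}$. By (2), (3) and Lemma 6 for the current chain,

$$\sum_ij_i|\Delta_i|\le12\theta I/\beta+Je^{-\beta/(48\theta)} .$$

Some segment with $j_i\ge1$ therefore has $|\Delta_i|\le12\theta I/(\beta J)+e^{-\beta/(48\theta)}$. Lengthen that segment and repeat. Initially $J\le N$, so the total change is at most

$$12\theta I(1+\ln N)/\beta+Ne^{-\beta/(48\theta)}.$$

By the assumption on $\theta$, the last term is at most $e^{-\beta/(96\theta)}\le96\theta/\beta$. □

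### A.2 Compression

**Lemma 7.** *Let $\gcd(p,q)=1$. Let $f$ map $\{0,\dots,q-1\}$ to letters and be constant on each of $k$ given intervals that partition this set. An SLP for $\prod_{i=0}^{q-1}f(ip\bmod q)$ can be computed in time polynomial in $k$ and the binary lengths of $p$ and $q$.*

*Proof.* The case $q=1$ is trivial, so assume $1\le p<q$. If $p>q/2$, replace $p$ by $q-p$ and $f(z)$ by $f(-z\bmod q)$. This preserves the word and adds at most one interval.

The orbit now splits into $p$ increasing runs $z,z+p,z+2p,\dots$ with $0\le z<p$. The run starting at $z$ is followed by the run starting at $(z-q)\bmod p$. It spells the word

$$f'(z)=f_1^{n_1(z)}f_2^{n_2(z)}\cdots,$$

where $f_j$ is the letter on the $j$-th interval and $n_j(z)$ counts the points of that interval congruent to $z$ modulo $p$. These counts change only when $z$ reaches the residue of an endpoint of one of the half-open intervals. Thus $f'$ has at most one more interval than $f$. Each of its values has an SLP of polynomial size, by repeated squaring.

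Treat these values as letters, and recurse with modulus $p$ and step $-q\bmod p$. Each stage at least halves the modulus and adds at most two intervals. □

*Proof of Lemma 3.* Let the persistences be $c_1\le c_2$, possibly equal. Write $c_1=gp$ and $c_2=gq$ with $\gcd(p,q)=1$. Divide the first $DL$ time steps into $q$ blocks of length $Dc_1$. Every block begins at a tick, so no holding time is split between blocks.

Block $i$ begins at a time congruent to $Dgz$ modulo $Dc_2$, where $z=ip\bmod q$. Relative to its beginning, its ticks and its right endpoint are those of the numbers

$$jc_1\quad(0\le j\le D),\qquad jc_2-Dgz\quad(0\le j<2D)$$

that lie in $[0,Dc_1]$. The range of $z$ splits into $O(D^2)$ intervals on which the order of these numbers, including ties, is constant. On such an interval, the sequence of letters $\mathcal B_K$ is fixed. Each holding time is either constant or a constant plus or minus $Dgz$. Its residue modulo $D$ is therefore fixed, and its rounded value is monotone in $z$ and takes $O(2^b\log H)$ values.

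Hence the rounded block is constant on each of $C_d2^b\log H$ intervals of $z$, which can be found by binary search. Each rounded block has an SLP of size $O(D\log H)$. Lemma 7 now gives an SLP for horizon $DL$, and repeated squaring extends it to $H$. □

### A.3 Optimization

*Proof of Lemma 4.* For integers $b',b''$, define the rounding $\mathrm{rd}(P)$ of a stochastic matrix row by row. Select the first largest entry. Truncate the binary expansion of every other entry after $b'$ significant bits or $b''$ places, whichever comes first. Add the removed mass to the selected entry.

The selected entry is at least $1/d$. Hence $P$ and $\mathrm{rd}(P)$ satisfy the hypothesis of Lemma 1 with $\delta=d2^{1-b'}$ and $\eta=d2^{-b''}$. Choose the smallest $b',b''$ for which

$$G\delta(16\log N)^{d-1}\le\varepsilon/2,\qquad GNd\eta\le\varepsilon/2 .$$

The number of possible rounded matrices is at most $d^d\big((b''+1)2^{b'}\big)^{d^2}\le C_d(G\log N/\varepsilon)^{O(d^3)}$.

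Set $\mathcal K(U)=\{U\}$ and $\mathcal K(\mathcal B_K)=\mathcal B_K$. For each rule $Z=Z'Z''$ in turn, compute

$$\mathcal K(Z)=\{\mathrm{rd}(P'P''):P'\in\mathcal K(Z'),\ P''\in\mathcal K(Z'')\},$$

and store one generating pair for each member. Let $\hat V$ be the largest $(x_0,\top)$ entry of a member of $\mathcal K(Z_G)$. The stored pairs below a maximizing member describe a labeling. If we also store the number of letters $\mathcal B_K$ in each $Z_i$, any label can be retrieved by one descent through the SLP. All of this takes the stated time.

For correctness, fix any labeling, and multiply its matrices along the derivation tree of $Z_G$. Let $\Phi_i$ be the resulting $(x_0,\top)$ entry when we round exactly at the nodes named $Z_1,\dots,Z_i$. Then $\Phi_0$ is the true value of the labeling.

Occurrences of $Z_i$ are not nested, and none of their ancestors is rounded in $\Phi_i$. So $\Phi_{i-1}$ and $\Phi_i$ are the values of two chains of length at most $N$ that differ only by the rounding of some matrices. Lemma 1 gives $|\Phi_i-\Phi_{i-1}|\le\varepsilon/G$, and hence $|\Phi_G-\Phi_0|\le\varepsilon$.

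By induction on the rules, $\mathcal K(Z_G)$ is exactly the set of fully rounded products of labelings. Thus $\hat V$ is the maximum of $\Phi_G$ over all labelings, and the stored labeling attains it. □

*Proof of Theorem 1.* Take the least $H=2^jDL$, $j\ge0$, with $H\ge\lceil\log(6/\varepsilon)\rceil/(1-\gamma)$, and put $N=2H+1$. Then $\gamma^H\le\varepsilon/6$ and $\log N\le C_d(n+\log(1/\varepsilon))$. Take the least $b\ge1$ for which the bound in Lemma 2, with $\theta=2^{1-b}$, is at most $\varepsilon/6$.

Lemma 3 gives an SLP of size $C_d(n/\varepsilon)^{O(d)}$ for the rounded schedule. Apply Lemma 4 with accuracy $\varepsilon/6$. In its proof we now have $(b''+1)2^{b'}\le C_d(n/\varepsilon)^{O(d)}$. The number of rounded matrices, and therefore the running time, is $C_d(n/\varepsilon)^{O(d^3)}$.

The true and rounded schedules have the same labelings. At a tick time $t<H$, the policy $\pi$ uses the label with index $\lceil t/c_1\rceil+\lceil t/c_2\rceil-\lceil t/L\rceil$, counting from zero. At all other times it holds its action.

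For every Markov policy, the true value and the value of its labeling of the rounded schedule differ by at most $\varepsilon/3$. Hence $|\hat V-V^*|\le\varepsilon/2$ and $|\hat V-V^\pi|\le\varepsilon/2$. □

## Appendix B Proof of Theorem 2

### B.1 Construction of the persistences

Let $\langle x\rangle$ denote the representative of $x$ modulo $1$ in $(0,1]$. In particular, $\langle0\rangle=1$. For an integer $B\ge8$ and a real number $\beta$, define

$$q_{-1}=0,\quad q_0=1,\quad q_{i+1}=Bq_i-q_{i-1},$$
$$r_{-1}=1,\quad r_0=\langle-\beta\rangle,\quad r_{i+1}=Br_i-r_{i-1}.$$

These are variants of the usual continued-fraction recurrences [8]. Induction gives $r_i\equiv-q_i\beta\pmod1$, $\gcd(q_{i-1},q_i)=1$, $(B-1)q_{i-1}\le q_i\le B^i$, and

$$q_ir_{i-1}-q_{i-1}r_i=1.\tag{4}$$

**Lemma 8.** *Suppose that $0<r_i\le2r_{i-1}/B$ for $0\le i\le k$. For a real number $y$, put $\psi_i=\langle q_iy\rangle$ for $-1\le i\le k$, and $F(t)=t(\langle t\beta+y\rangle+r_k)$.*

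*(i) For every integer $t\ge1$, $F(t)\ge\frac18\min_{0\le i\le k}\psi_{i-1}\psi_i$.*

*(ii) If $1\le i\le k$ and $\psi_{i-1},\psi_i>2/B$, then $F(t)\le4\psi_{i-1}\psi_i$ for some integer $1\le t\le q_k$.*

*Proof.* We have $q_{i-1}r_i\le(2/B)^2q_ir_{i-1}$, so (4) gives $q_ir_{i-1}\le2$.

(i) Let $x=\langle t\beta+y\rangle$. The number $q_ix+tr_i$ is positive and congruent to $q_iy$ modulo $1$. Hence $\psi_i\le q_ix+tr_i$ for $-1\le i\le k$.

If $q_kx<tr_k$, then $F(t)\ge tr_k\ge\psi_k/2$, which suffices. Otherwise, let $i$ be the least index with $q_ix\ge tr_i$. Then $i\ge0$, $\psi_i\le2q_ix$ and $\psi_{i-1}\le2tr_{i-1}$. Thus $\psi_{i-1}\psi_i\le4tx\,q_ir_{i-1}\le8F(t)$.

(ii) Put

$$t=q_i\psi_{i-1}-q_{i-1}\psi_i,\qquad x=r_{i-1}\psi_i-r_i\psi_{i-1}.$$

Both are positive because $\psi_{i-1},\psi_i>2/B$. Also $t\le q_i$, $x\le1$, and $t$ is an integer because $t\equiv q_iq_{i-1}y-q_{i-1}q_iy\equiv 0\pmod1$.

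By (4), $q_jx+tr_j=\psi_j$ for $j=i-1,i$. So $q_j(x-t\beta-y)$ is an integer for both values of $j$, and coprimality gives $x=\langle t\beta+y\rangle$. Finally,

$$tx\le q_ir_{i-1}\psi_{i-1}\psi_i\le2\psi_{i-1}\psi_i,\qquad tr_k\le q_i\psi_{i-1}\cdot\tfrac2Br_{i-1}\le2\psi_{i-1}\psi_i.\qquad\square$$

*Proof of Lemma 5.* Index the classes by $i=1,\dots,k'$. Put $k=2k'-1$, $N_{\max}=\max_iN_i$ and $B=8AWN_{\max}$. Let $\theta_j=0$ for even $j$, and let $\theta_{2i-1}=\bar x_i/N_i$, where $\bar x_ix_i\equiv1\pmod{N_i}$. Then $\Psi(w)=\min_{j\text{ odd}}\langle w\theta_j\rangle$.

*The digits.* We first find a dyadic rational $b\in(0,1]$ such that

$$q_jb\in[\theta_j-4/B,\ \theta_j]+\mathbb Z\qquad(0\le j\le k).\tag{5}$$

For $j=0$ the condition holds on $[1-4/B,1]$. Suppose that the conditions up to $j$ hold on an interval of length $4/(Bq_j)$. Multiplication by $q_{j+1}$ stretches it to length at least $2$. It therefore has a subinterval of length $4/(Bq_{j+1})$ on which the next condition holds. Choose $b$ in the last interval, with reduced denominator $E$ a power of two of polynomial bit length.

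For $1\le w\le W$ we have $4w/B\le1/(2N_{\max})\le\frac12\langle w\theta_j\rangle$. The error in (5) is one-sided, so

$$2/B<\tfrac12\langle w\theta_j\rangle\le\langle q_jwb\rangle\le\langle w\theta_j\rangle.\tag{6}$$

*The persistences.* Let $T$ be the least power of two with $T\ge10B^{2k+1}$. Let $\omega\in(1/B,1/(B-1))$ be the smaller root of $\omega^2-B\omega+1=0$. Since $A$ is invertible modulo $T$, we can compute an integer $h_0\in[3T,4T)$ such that $\beta=A(h_0-b)/T$ satisfies $|\langle-\beta\rangle-\omega|\le1/T$.

The recurrence gives $r_j=\omega^{j+1}+q_j(r_0-\omega)$. Hence $|r_j-\omega^{j+1}|\le\omega^{j+1}/10$ for $j\le k$. It follows that $0<r_j/r_{j-1}\le11\omega/9\le2/B$, so Lemma 8 applies. Let $u=E(h_0-b)$, an integer coprime to $E$, and set

$$c_1=Au,\qquad c_2=Tu,\qquad c_3=TE,\qquad r=r_k .$$

All these numbers have polynomial bit length.

(a) We have $\mathrm{LCM}(c_1,c_2)=Ac_2$, $\mathrm{LCM}(c_2,c_3)=Ec_2$, $L=AEc_2$ and $c_1/c_3=\beta\ge2$. The claim about residues follows from $\gcd(A,E)=1$.

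(b) Since $c_3\mid t_0$ and $c_2/c_3=h_0-b$,

$$g_t/c_3=\big\langle-(t_0+wc_2-tc_1)/c_3\big\rangle=\langle t\beta+wb\rangle .$$

So $\mathrm{cost}(t)=F(t)$ with $y=wb$. By (6), every $\psi_j$ with $j$ even is at least $1/2$. Consequently, every product $\psi_{j-1}\psi_j$ is at least $\Psi(w)/4$, and for some odd $j$ the product is at most $\Psi(w)$. Lemma 8 gives both bounds. Its choice of $t$ satisfies $tc_1\le B^kAu<Tu=c_2$. □

### B.2 The reduction

We use the following theorem [1, 17]. For every $\delta>0$ there is a $K$ such that this problem is NP-hard: given $J$ constraints, each specifying a nonempty set of allowed pairs for two distinct variables with values in $\{1,\dots,K\}$, distinguish a satisfiable system from one in which every assignment satisfies at most $\delta J$ constraints.

*Proof of Theorem 2.* Put $\Lambda=\lceil1400/\varepsilon\rceil$ and $\delta=\Lambda^{-4}$, and take such a system. Choose an integer $Y\ge\max(J,K,256\Lambda^2)$ of polynomial magnitude such that $(Y,2Y]$ contains a prime $\ell$ and a prime $p_v$ for each variable $v$, all distinct. Put $A=\prod_vp_v$ and $W=\ell^2A$.

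For each constraint $\chi\in\{1,\dots,J\}$, on variables $v,v'$, and each of its allowed pairs $(\sigma,\sigma')$, form the residue class

$$x\equiv\chi\!\!\pmod\ell,\qquad x\equiv\sigma\!\!\pmod{p_v},\qquad x\equiv\sigma'\!\!\pmod{p_{v'}}.$$

It is coprime to its modulus $\ell p_vp_{v'}\in(Y^3,8Y^3]$. Apply Lemma 5 to this list. Write $L_{12}=Ac_2$ for the distance between consecutive markers. In the MDP of Section 4.1, set

$$\lambda=\frac1{L_{12}},\qquad\nu=\lambda^2c_3r,\qquad\mu=\frac1{2\ell L_{12}},\qquad\kappa=\Lambda\rho,\qquad\varphi=J\rho,$$

where $\rho=\lambda^2c_1c_3/Y^3\le Y^{-3}$. Note that $\kappa J\le1/Y$. Finally, set

$$\bar\tau=\frac{8(L+1+1/\mu)}{\kappa J},\qquad\gamma=1-\frac1{\Lambda\bar\tau}.$$

The construction takes polynomial time.

**Sessions and tests.** A session starts at a common multiple $t_0$ of $c_2$ and $c_3$. The markers strictly after $t_0$ are the times $t_0+wc_2$ with

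$$w=j+zA,\qquad z=0,1,2,\dots,$$

where $j\in\{1,\dots,A\}$ and $j\equiv-t_0/c_2\pmod A$. By Lemma 5(a), every $j$ is available in each period of length $L$. We call the markers with $i\ell\le z<(i+1)\ell$ *cycle $i$* of the session. Within a cycle, $w$ takes each residue modulo $\ell$ exactly once. In cycles $i<\ell$ we have $w\le W$.

Associate a test started at time $\tau$ with the first marker strictly after $\tau$. By row 8, different tests of one session have different markers. Let $\Delta=tc_1\le L_{12}$ be the time from $\tau$ to its marker. Let $g=g_t\le c_3\le\Delta/2$ be the time from $\tau$ to the next later tick of variable 3. Then

$$\lambda^2g\Delta+\nu\Delta=\rho Y^3\,\mathrm{cost}(t).\tag{7}$$

Let $\mathcal E$ be the event that at least one of the following occurs:

- a $\nu$-coin succeeds in $(\tau,\tau+\Delta]$;
- $\lambda$-coins succeed in both $(\tau,\tau+g]$ and $(\tau+g,\tau+\Delta]$.

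We have $1-(1-p)^k\ge kp/2$ whenever $kp\le1$, and $\nu\Delta\le\lambda\Delta\le1$. Thus $\Pr(\mathcal E)\ge\max(\nu\Delta/2,\lambda^2g\Delta/8)$. Together with a union bound and (7), this gives

$$\tfrac1{16}\rho Y^3\,\mathrm{cost}(t)\le\Pr(\mathcal E)\le\rho Y^3\,\mathrm{cost}(t).\tag{8}$$

**Satisfiable systems.** Let $\sigma$ be a satisfying assignment, and choose $j$ with $j\equiv\sigma(v)\pmod{p_v}$ for all $v$. For each constraint $\chi$, the marker in cycle $0$ with $w\equiv\chi\pmod\ell$ has $w$ in one of the listed classes, so $\Psi(w)\le Y^{-3}$. By Lemma 5(b), this marker admits a test with $\Delta<c_2$ and cost at most $4Y^{-3}$. These $J$ tests occupy disjoint time intervals after $t_0$. By (8), each has $\Pr(\mathcal E)\le4\rho$.

Consider the following policy. Whenever the mode is Idle, wait until a session with this $j$ can be started, and start it. While the session lasts, perform the $J$ tests: switch variable 1 at $\tau$, variable 3 at $\tau+g$, and variables 1 and 2 at $\tau+\Delta$. Make no other switches.

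Such a test can lead to Fail only on its event $\mathcal E$. Hence a session leads to Fail with probability at most $\varphi+4J\rho=5J\rho$.

With probability at least $1/2-5J\rho\ge1/4$, the $\varphi$-coin does not succeed, no $\mu$-coin succeeds in the next $\ell L_{12}$ steps, and none of the $J$ events $\mathcal E$ occurs. Independently, with probability at least $\kappa J/2$, a $\kappa$-coin succeeds at one of the $J$ planned starting times. So a session leads to Win with probability at least $\kappa J/8=\Lambda J\rho/8$.

The expected number of sessions is therefore at most $8/(\kappa J)$, and the probability of ever reaching Fail is at most $40/\Lambda$. Each session, including the wait before it, has conditional expected duration at most $L+1+1/\mu$. Thus the expected absorption time is at most $\bar\tau$. Using $\gamma^t\ge1-(1-\gamma)t$, we obtain

$$V^*\ge\Pr(\mathrm{Win})-(1-\gamma)\bar\tau\ge1-41/\Lambda\ge1-\varepsilon .$$

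**Systems with at most $\delta J$ simultaneously satisfiable constraints.** Fix any $c$-persistent policy. Only row 4 leads to Win, and Fail is entered at most once. Therefore

$$V^\pi\le\Pr(\mathrm{Win})=\kappa\,\mathbb E[\#\text{tests}],\qquad\varphi\,\mathbb E[\#\text{sessions}]\le1.\tag{9}$$

Call a test *expensive* if its cost exceeds $\Lambda^2Y^{-3}$, and *cheap* otherwise.

*Expensive tests.* Suppose that the $\kappa$-coin of a test does not succeed, that no $\mu$-coin succeeds in $(\tau,\tau+\Delta]$, and that $\mathcal E$ occurs. Then this test ends in Fail whatever the agent does. Indeed, row 7 cannot apply before time $\tau+g$, row 8 cannot apply before time $\tau+\Delta$, and rows 3, 5 and 6 take priority over both.

The three events are independent, and the first two each have probability at least $1/2$. By (8), an expensive test therefore ends in Fail with conditional probability at least $\Lambda^2\rho/64=\Lambda\kappa/64$. At most one test ends in Fail, so

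$$\kappa\,\mathbb E[\#\text{expensive tests}]\le64/\Lambda.\tag{10}$$

*Cheap tests.* Fix a session, with parameter $j$, and a cycle $i<\ell$. If a marker in this cycle admits a cheap test, Lemma 5(b) gives $\Psi(w)\le32\Lambda^2Y^{-3}$. Thus $w\equiv hx\pmod{\ell p_vp_{v'}}$ for some listed class $x$, belonging to a constraint $\chi$ on $v,v'$, and some $1\le h\le256\Lambda^2$.

Such an $h$ is invertible modulo all our primes. Define an assignment $\sigma_h$ by $\sigma_h(v)\equiv jh^{-1}\pmod{p_v}$ when this residue lies in $\{1,\dots,K\}$, and by $\sigma_h(v)=1$ otherwise. Since $w\equiv j\pmod A$, the assignment $\sigma_h$ satisfies $\chi$.

The pair $(h,\chi)$ determines the marker within the cycle, because $w\equiv h\chi\pmod\ell$. Each $\sigma_h$ satisfies at most $\delta J$ constraints. Hence at most $256\Lambda^2\delta J$ markers of the cycle admit a cheap test.

A test in cycle $i\ge1$ can start only if the session has lasted at least $(i-1)\ell L_{12}$ steps. By row 2, this has probability at most $e^{-(i-1)/2}$, and the same bound is trivial for $i=0$. We have $\sum_{i\ge0}e^{-(i-1)/2}<5$. Counting all $\ell$ markers in each cycle $i\ge\ell$, the conditional expected number of cheap tests in the session is at most

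$$1280\Lambda^2\delta J+5\ell e^{-\ell/2}\le1281\Lambda^2\delta J.$$

Here we used $5\ell e^{-\ell/2}\le\ell^{-2}\le\delta$, which holds because $\ell>256\Lambda^2$. By (9) and $\kappa/\varphi=\Lambda/J$,

$$\kappa\,\mathbb E[\#\text{cheap tests}]\le1281\Lambda^3\delta=1281/\Lambda.\tag{11}$$

Combining (9), (10) and (11) gives $V^*\le1345/\Lambda\le\varepsilon$. □

*Proof of Corollary 1.* Use the construction with $\varepsilon/2$, and add a new initial state with reward $0$. There, choosing $a^1=1$ leads to Idle, and choosing $a^1=0$ leads to Win or Fail with equal probability.

The second choice has value $\gamma/2$, where $1-\gamma\le1/\Lambda<\varepsilon$. The bounds above hold from any starting time. So the first choice has optimal value at least $1-42/\Lambda\ge1-\varepsilon/2$ in the satisfiable case, and at most $\varepsilon/2$ in the other case. In both cases the wrong choice loses more than $1/2-\varepsilon$. □

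## Appendix C Proof of Theorem 3

*Proof.* Take a $k$-CNF formula with $N$ variables and $J$ clauses, and split its variables into groups of at most $b$. Give each group its own prime $p_i\ge2^b$, and put $L=\prod_ip_i$. An integer encodes an assignment as follows: group $i$ is read from the last $b$ bits of the residue modulo $p_i$. By the Chinese remainder theorem, every assignment is encoded by some residue modulo $L$.

The MDP stores the previous action, and waits until the fast variable switches, say at time $t$. It then draws a uniformly random clause. From then on it counts the time elapsed since $t$, modulo the product of the at most $k$ primes relevant to that clause. When the slow variable next switches, the time is a multiple of $L$, so the counter is congruent to $-t$. The MDP enters Win if the assignment encoded by $-t$ satisfies the clause, and Fail otherwise. As before, only Win gives reward.

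Put $1-\gamma=1/(8JL)$. If the formula is satisfiable, then $V^*\ge\gamma^{L+1}\ge1-1/(4J)$. Otherwise, $V^*\le1-1/J$. Accuracy $\varepsilon=1/(4J)$ separates the two cases.

With $k=3$, $b=1$ and the first $N$ primes, the MDP has polynomial size. This proves the first claim.

For the second claim, fix $k$ and assume without loss of generality that $\alpha<1$. Take $b=\lceil\sqrt N\rceil$ and primes in $[2^b,2^{b+1}]$, of which there are enough for large $N$. Then $L\le2^{N+O(\sqrt N)}$, and the MDP can be constructed in time $2^{O(k\sqrt N)}$. An algorithm with running time $L^{1-\alpha}\mathrm{poly}(n,1/\varepsilon)$ would solve $k$-SAT in time $2^{(1-\alpha)N+o(N)}$ for every $k$, contradicting SETH. □
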